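\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}

\title{\Large\bf How many extra inequalities make the Kaczmarz method robust?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nearly singular system of linear equations with a $k$-dimensional approximate kernel, Ke and Luo obtained a uniformly convergent Kaczmarz method from a correction that amounts to $k$ extra equations. We determine the corresponding number for linear inequalities. For all $m$ and $k$ we give an exact formula for the number $N(m,k)$ of redundant inequalities that must be added, in the worst case, to a system with $m$ rows. It equals $m-1$ for $k=1$ and $2m-3$ for $k=2$, and has order $m^{\lceil k/2\rceil}$ for fixed $k$. One inequality is needed for each subsystem whose cone collapses to a ray. We count these subsystems with the skew Bollob\'as inequality and the upper bound theorem, and a banded finite difference matrix attains the count. We also construct an augmentation of optimal order by thresholding vectors of the approximate dual kernel. Its Hoffman constant is at most $8km/\sigma$, where $\sigma$ is the smallest singular value of the stable block.
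\end{abstract}

\section{Introduction}
The Kaczmarz method extends from equations to a feasible system of inequalities
\begin{equation}\label{eq:sys}
Ax\le b,\qquad A\in\R^{m\times n}.
\end{equation}
Assuming that the rows $a_i^\top$ have unit length, one projects onto one half-space at a time:
\begin{equation}\label{eq:kacz}
x_{t+1}=x_t-\bigl(\ip{a_{i_t},x_t}-b_{i_t}\bigr)_+\,a_{i_t}.
\end{equation}
This is the relaxation method of Agmon \cite{agmon} and Motzkin and Schoenberg \cite{ms}. Greedy, cyclic and random choices of $i_t$ all give linear convergence \cite{goffin,mandel,ll}, at a rate governed by the constant in Hoffman's error bound \cite{hoffman}. Pe\~na, Vera and Zuluaga \cite{pvz} give characterizations of this constant and algorithms for it.

A nonnegative combination of the inequalities in \eqref{eq:sys} is redundant, but projecting onto it can give a much longer step. The surrogate constraint methods of Yang and Murty \cite{ym} and the algorithm of Chubanov \cite{chubanov,bdj} generate such combinations during the iteration, according to the current point.

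For equations, a few combinations chosen in advance can be enough. Following the work of Lee, Wu, Xu and Zikatanov \cite{lwxz} on subspace correction, Ke and Luo \cite{kl} considered matrices $A(\epsilon)$ that lose rank at $\epsilon=0$. They appended to each sweep a correction on a subspace called the approximate kernel, and proved a rate that is uniform in $\epsilon$. If this subspace has dimension $k$, the correction is the same as $k$ Kaczmarz steps along an orthonormal basis of it. So $k$ redundant equations suffice, whatever the size of the system.

\subsection{Motivation}
Inequalities behave differently. Consider the chain
\begin{equation}\label{eq:chain}
x_1\le0,\qquad \epsilon x_i-x_{i-1}\le0\quad(2\le i\le m).
\end{equation}
Its matrix has only one small singular value, and $k=1$. The system implies $x_j\le0$ for $2\le j\le m$. The coordinate vector $e_j$ is at distance one from the feasible set, yet it violates \eqref{eq:chain} by only $\epsilon$ and satisfies $x_i\le0$ for all $i\ne j$. None of these $m-1$ implied inequalities can therefore replace another, and we shall see that no shorter list works. This raises the question: \emph{given $m$ and $k$, how many redundant inequalities are needed to make \eqref{eq:kacz} converge uniformly in $\epsilon$?}

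\subsection{Main contributions}
For $s\ge1$, $d\ge0$ and $1\le k<m$, put
\begin{equation}\label{eq:N}
\Phi(s,d)=\binom{s+\lfloor d/2\rfloor}{s}+\binom{s+\lceil d/2\rceil-1}{s},\qquad
N(m,k)=\sum_{s=2}^m\Phi\bigl(s,\min\{k-1,m-s\}\bigr).
\end{equation}
Some values are shown in Table~\ref{tab}. We prove that $N(m,k)$ is the exact answer.
\begin{itemize}
\item Every nearly singular family with $m$ rows and a $k$-dimensional approximate dual kernel becomes robust after at most $N(m,k)$ inequalities are added (Theorem~\ref{thm:upper}). The multipliers that define them do not depend on $b$.
\item For every $m$ and $k$ there is an explicit family for which any shorter list leaves the method needing $\Omega(\epsilon^{-2})$ steps, whatever the order of the projections (Theorem~\ref{thm:lower}).
\item For matrices of full row rank, thresholding vectors of the approximate dual kernel gives an explicit augmentation with Hoffman constant at most $8km/\sigma$ (Theorem~\ref{thm:explicit}). For fixed $k$ its size is at most $(\frac{k+1}2+o(1))N(m,k)$.
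\end{itemize}
We know of no earlier work on this question. The main step is Lemma~\ref{lem:small}, which bounds the number of degenerate subsystems of a well-conditioned tall matrix. It must allow the subsystems to degenerate at unrelated rates.

\begin{table}[ht]
\centering
\caption{Worst-case number of extra rows needed for robustness.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
$k$ & $1$ & $2$ & $3$ & $4$ & fixed, $m\to\infty$\\
\midrule
equations & $1$ & $2$ & $3$ & $4$ & $k$\\
inequalities & $m-1$ & $2m-3$ & $\binom{m+1}2-3$ & $m^2-2m-1$ & $\Theta(m^{\lceil k/2\rceil})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:pre} fixes the setting and states the two combinatorial theorems that we use. Section~\ref{sec:needle} reduces the question to counting thin cones, and Section~\ref{sec:count} carries out the count. The explicit construction is in Section~\ref{sec:explicit}, and Section~\ref{sec:concl} concludes.

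\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector and $\nm{\cdot}$ for the Euclidean or spectral norm. For $J\subset[m]$, let $A_J$ be the submatrix with rows in $J$, and let $V_J=\row(A_J)$. We call $J$ \emph{independent} if these rows are linearly independent. The feasible set of \eqref{eq:sys} is denoted by $P_b$.

Let $A(\epsilon)$, $0\le\epsilon\le\bar\epsilon$, be a continuous family of $m\times n$ matrices with nonzero rows, and let $A_0(\epsilon)$ be a fixed block of its rows. As in \cite{kl}, the family is \emph{nearly singular} if $A_0(\epsilon)$ has constant rank $r\ge1$, while $A(\epsilon)$ has rank $r$ at $\epsilon=0$ and larger rank for $\epsilon>0$. Its \emph{approximate dual kernel} is
\[
\widehat K=\ker\bigl(A_0(\epsilon)A(\epsilon)^\top\bigr)\subset\R^m,\qquad k:=\dim\widehat K=m-r.
\]
The \emph{approximate kernel} is $A(\epsilon)^\top\widehat K$. It also has dimension $k$ when $A(\epsilon)$ has full row rank. Normalizing the rows changes neither near singularity nor $k$, so we take the rows of $A$ to be unit vectors.

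\subsection{Augmentations}
\begin{Def}
An \emph{augmentation} of $A$ is a finite set $Y\subset\R^m_+$ with $\nm{A^\top y}=1$ for all $y\in Y$. The augmented system consists of the inequalities $y^\top Ax\le y^\top b$ for $y\in\bar Y:=Y\cup\{e_1,\dots,e_m\}$. Its \emph{Hoffman constant} $H(A,Y)$ is the least $H$ such that
\[
\dist(x,P_b)\le H\max_{y\in\bar Y}\bigl(y^\top(Ax-b)\bigr)_+
\]
for all $x$ and all $b$ with $P_b\ne\emptyset$. Augmentations $Y(\epsilon)$ of a family are \emph{robust} if $H(A(\epsilon),Y(\epsilon))$ stays bounded as $\epsilon\to0+$.
\end{Def}

By the Farkas lemma, every inequality valid on $P_b$ reads $y^\top Ax\le\beta$ with $y\ge0$ and $\beta\ge y^\top b$. Allowing other valid inequalities would therefore gain nothing. The next lemma shows that robustness is equivalent to uniform convergence. Its first part is standard; cf.\ \cite{mandel}.

\begin{lem}\label{lem:rate}
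Apply \eqref{eq:kacz} to the augmented system, which has $M=|\bar Y|$ rows.
\begin{itemize}
\item[(i)] One cyclic sweep multiplies $\dist(x,P_b)^2$ by at most $1-1/(M\,H(A,Y)^2)$.
\item[(ii)] If $x_0$ violates no inequality by more than $\eta$, then $\nm{x_t-x_0}\le\eta\sqrt t$ for every order of the projections.
\end{itemize}
\end{lem}
\begin{proof}
Let $S$ be the sum of the squared step lengths in a sweep. The squared distance to $P_b$ decreases by at least $S$. Each half-space contains an iterate, so the starting point violates no inequality by more than $\sqrt{MS}$. This gives (i).

For (ii), a nontrivial step is $x_{t+1}=x_t-\rho a$, where $a$ is a unit normal and $\rho>0$ is the violation at $x_t$. Then $\ip{a,x_t-x_0}\ge\rho-\eta$, so $\nm{x_t-x_0}^2$ increases by at most $2\rho\eta-\rho^2\le\eta^2$.
\end{proof}

For $y\ge0$, let $\cost_Y(y)$ be the least value of $\sum_lc_l$ over all representations $y=\sum_lc_ly_l$ with $c_l\ge0$ and $y_l\in\bar Y$. This function is sublinear.

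\begin{lem}\label{lem:cost}
If $\cost_Y(y)\le H\nm{A^\top y}$ for every $y\ge0$ with independent support, then $H(A,Y)\le H$.
\end{lem}
\begin{proof}
Let $x^*$ be the projection of $x$ onto $P_b$. By the optimality conditions and Carath\'eodory's theorem, $x-x^*=A^\top y$ for some $y\ge0$ supported on an independent set of constraints active at $x^*$. Hence
\[
\nm{x-x^*}^2=y^\top(Ax-b)\le H\nm{x-x^*}\max_{y'\in\bar Y}\bigl(y'^\top(Ax-b)\bigr)_+.\qedhere
\]
\end{proof}

\subsection{Two combinatorial theorems}
\begin{thm}[Upper bound theorem \cite{mcmullen}]\label{thm:ubt}
A $d$-dimensional polytope with at most $s+d$ facets has at most $\Phi(s,d)$ vertices.
\end{thm}

\begin{thm}[Skew Bollob\'as inequality \cite{frankl,kalai}]\label{thm:skew}
Let $X_1,\dots,X_h$ and $D_1,\dots,D_h$ be sets with $|X_i|\le q$ and $|D_i|\le r$. Suppose that $X_i\cap D_i=\emptyset$ for all $i$, and $X_i\cap D_j\ne\emptyset$ whenever $j<i$. Then $h\le\binom{r+q}{r}$.
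\end{thm}

\section{Needles}\label{sec:needle}
\subsection{Definition}
Let $J$ be independent. For $j\in J$, let $d_j\in V_J$ be the unit vector with $\ip{a_j,d_j}>0$ and $\ip{a_i,d_j}=0$ for all $i\in J\setminus\{j\}$. These vectors depend on $J$. They are the normalized columns of the pseudoinverse $A_J^+$, and they generate the cone $\{x\in V_J:A_Jx\ge0\}$.

\begin{Def}
The \emph{aperture} of $J$ is $\theta_J=\max_{i,j\in J}\nm{d_i-d_j}$. A set $J$ with $|J|\ge2$ is a \emph{needle} of a sequence of matrices if it is independent for each of them and $\theta_J\to0$.
\end{Def}

Apertures depend only on $AA^\top$, and they do not change when rows are multiplied by positive numbers. Degenerate simplices are classified in a similar way in mesh generation \cite{bcer}.

Let $u_J$ be the unit vector in the direction of the point of least norm in $\operatorname{conv}\{a_j:j\in J\}$. Then
\begin{equation}\label{eq:uJ}
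u_J=A^\top y_J\ \text{ with }y_J\ge0,\ \supp y_J\subset J,\qquad \ip{a_j,u_J}>0\quad(j\in J).
\end{equation}

\subsection{One inequality for each needle}
We first show that a set of small aperture needs an inequality of its own.

\begin{lem}\label{lem:nec}
Let $A$ have full row rank, and let $|J|\ge2$ and $\theta_J\le1$. Suppose that no $y\in Y$ has support exactly $J$. Then for every $b$ there is a point $x$ with $\dist(x,P_b)=1$ that violates no inequality of the augmented system by more than $\theta_J$. In particular, $H(A,Y)\ge1/\theta_J$.
\end{lem}
\begin{proof}
By \eqref{eq:uJ}, $u_J=\sum_j\alpha_jd_j$ with $\alpha_j>0$, and $\sum_j\alpha_j\ge1$ by the triangle inequality. For $i\in J$ this gives $\ip{u_J,d_i}\ge1-\theta_J^2/2$, that is, $\nm{u_J-d_i}\le\theta_J$.

Choose $x^*$ with $A_Jx^*=b_J$ and $\ip{a_i,x^*}=b_i-R$ for $i\notin J$, where $R>0$. Put $x=x^*+u_J$. Since $u_J$ lies in the normal cone of $P_b$ at $x^*$, we have $\dist(x,P_b)=1$. If $R$ is large, then $x$ satisfies the inequality of each $y\in\bar Y$ with $\supp y\not\subset J$. Any other $y\in\bar Y$ is supported in $J\setminus\{i\}$ for some $i\in J$, and then $y^\top(Ax-b)=\ip{A^\top y,u_J-d_i}\le\theta_J$.
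\end{proof}

Conversely, one inequality for each such set is enough. No rank assumption is needed here.

\begin{lem}\label{lem:suff}
Let $0<\theta\le1$, and let $Y$ consist of the vectors $y_J$ for all independent $J$ with $|J|\ge2$ and $\theta_J<\theta$. Then $H(A,Y)\le(3/\theta)^{m-1}$.
\end{lem}
\begin{proof}
Put $\gamma=3/\theta$. Let $y\ge0$ have independent support $J$ of size $s$, and put $v=A^\top y$. By Lemma~\ref{lem:cost} it suffices to prove $\cost_Y(y)\le\gamma^{s-1}\nm v$. This is clear for $s\le1$, and we use induction for $s\ge2$.

Suppose that $\theta_J<\theta$. Let $c$ be maximal with $y-cy_J\ge0$. By \eqref{eq:uJ}, $\ip{v-cu_J,u_J}\ge0$, so $c\le\nm v$ and $\nm{v-cu_J}\le\nm v$. As $y-cy_J$ has smaller support, $\cost_Y(y)\le(1+\gamma^{s-2})\nm v\le\gamma^{s-1}\nm v$.

Otherwise $\nm{d_i-d_j}\ge\theta$ for some $i,j\in J$. Write $f=(d_i-d_j)/\nm{d_i-d_j}$ as $A^\top z$ with $\supp z\subset J$, and note that $\ip{f,d_i}=-\ip{f,d_j}\ge\theta/2$. If $y+tz\ge0$, then $v+tf$ has nonnegative inner products with $d_i$ and $d_j$, which forces $|t|\le2\nm v/\theta$. So these vectors $y+tz$ form a segment containing $y$. Each of its endpoints $y'$ has smaller support and satisfies $\nm{A^\top y'}\le\gamma\nm v$. Convexity of the cost completes the induction.
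\end{proof}

The two lemmas already settle the case in which all degeneracy occurs at a single scale. An example is the matrix $A(0)+\epsilon I$ with $A(0)$ positive semidefinite.

\begin{coro}\label{coro:single}
Let $A(\epsilon)$ be nearly singular, of full row rank for $\epsilon>0$, and suppose that $\nm{A(\epsilon)-A(0)}\le C\sigma_{\min}(A(\epsilon))$. Then the least size of a robust augmentation is the number of vertices of the polytope $\{y\ge0:A(0)^\top y=0,\ \one^\top y=1\}$.
\end{coro}
\begin{proof}
The supports of the vertices are the sets $J$ for which $\ker A_J(0)^\top$ is spanned by a positive vector $y$. For such a set, a positive multiple of $(A_JA_J^\top)^{-1}$ tends to $yy^\top$. This inverse is the Gram matrix of the columns of $A_J^+$, so $\theta_J\to0$.

Conversely, let $J$ be a needle along some sequence $\epsilon\to0$, and put $\delta=\sigma_{\min}(A(\epsilon))$. For distinct $i,j\in J$ we have $\delta\le\nm{A_Jd_j}=\ip{a_j,d_j-d_i}\le\theta_J$. Hence the rows of $A_J(0)$ are dependent. Take any nonzero $y\in\ker A_J(0)^\top$. Then $\nm{A_J^\top y}\le C\delta\nm y$, so the numbers $\ip{A_J^\top y,d_j}=y_j\nm{A_Jd_j}$ differ from one another by $o(\delta)$. One of them has modulus at least $\delta\nm y_\infty$. Thus all $y_j$ are nonzero and have the same sign, and the kernel is spanned by a positive vector.

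So the apertures of all other sets with $|J|\ge2$ stay away from zero. Lemmas~\ref{lem:nec} and~\ref{lem:suff} now give the result.
\end{proof}

This polytope has dimension at most $k-1$, so it has $O(m^{\lceil k/2\rceil-1})$ vertices. In general the needles cannot be read from $A(0)$. In \eqref{eq:chain} all the sets $[2],[3],\dots,[m]$ are needles, but only the first is the support of a vertex.

\section{The Optimal Size of a Robust Augmentation}\label{sec:count}
\subsection{Counting needles}
In this subsection matrices depend on an index $\nu\to\infty$, which we suppress. Needles remain needles along a subsequence, so we pass to subsequences freely.

The first bound makes no use of $k$. Its proof uses a generic projection to turn angles into faces, an idea that goes back to Perles and Shephard \cite{ps}.

\begin{lem}\label{lem:large}
A sequence of $m\times n$ matrices has at most $\Phi(s,m-s)$ needles of size $s$.
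\end{lem}
\begin{proof}
We may assume that for each needle $J$ of size $s$ the space $V_J$ converges to some $\bar V_J$, and that its vectors $d_j$ converge to a common unit vector $\bar d_J\in\bar V_J$. Fix a generic $\Omega\in\R^{n\times(s-1)}$, so that $v\mapsto(\Omega^\top v,\ip{\bar d_J,v})$ maps $\bar V_J$ bijectively onto $\R^s$ for each such $J$. For large $\nu$ the same holds on $V_J$, with a bounded inverse. The preimage $v=A_J^\top y$ of $(0,1)$ satisfies $y_j\ip{a_j,d_j}=\ip{v,d_j}\to1$. So $\ker(\Omega^\top A_J^\top)$ is spanned by a positive vector.

It follows that $J$ is the support of a nondegenerate vertex of the polytope
\[
\{y\in\R^m_+:\ \Omega^\top A^\top y=0,\ \one^\top y=1\},
\]
which is defined by $s$ equations. If such a vertex exists, the polytope has dimension $m-s$. It has at most $m$ facets, and Theorem~\ref{thm:ubt} applies.
\end{proof}

For fixed $k$, Lemma~\ref{lem:large} is far too weak unless $s$ is close to $m$. We count the remaining needles all together. The scheme is that of the proof of Theorem~\ref{thm:ubt} by Alon and Kalai \cite{ak}: attach a pair of sets to each object, order the objects, and apply Theorem~\ref{thm:skew}. Here there is no polytope to supply the pairs or the order, and we have to construct both.

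\begin{lem}\label{lem:small}
Let $r,k\ge1$ and $m=r+k$. Let $E$ be a sequence of $m\times r$ matrices with nonzero rows that converges to a matrix of rank $r$. Then the number of its needles is at most
\begin{equation}\label{eq:small}
\binom{r+\lceil k/2\rceil}{r}+\binom{r+\lfloor k/2\rfloor}{r}-2-k=\sum_{s=2}^r\Phi(s,k-1).
\end{equation}
\end{lem}
\begin{proof}
The identity in \eqref{eq:small} follows from $\sum_{s=1}^r\binom{s+q-1}{s}=\binom{r+q}{r}-1$ and $\Phi(1,k-1)=k$. We prove the bound in four steps.

\medskip\noindent\textbf{Step 1: separating the minors.}
We may assume that each $r\times r$ minor of $E$ has a constant sign in $\{-1,0,1\}$, and that the absolute ratio of any two nonzero ones has a limit in $[0,\infty]$. Let $\zeta\to0$ be the maximum of $1/\nu$, the apertures of the needles, and those ratios that tend to zero. Put $L=\log(1/\zeta)$, multiply row $i$ of $E$ by $L^{2^i}$, and call the result $\tilde E$.

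Distinct minors are multiplied by distinct powers of $L$, and $\zeta L^c\to0$ for every $c$. Hence
\begin{equation}\label{eq:sep}
|\det\tilde E_D|/|\det\tilde E_{D'}|\to0\ \text{ or }\ \infty\qquad\text{for all independent $r$-sets }D\ne D'.
\end{equation}
Moreover $\nm{\tilde E}\theta_J\to0$ for each needle $J$, and $\sigma_{\min}(\tilde E)$ stays away from zero. Let $\mathcal L\subset\R^m$ be the range of $\tilde E$.

\medskip\noindent\textbf{Step 2: a basis and a distinguished row for each needle.}
For an independent set $J$, possibly empty, let $D_J\supset J$ be the $r$-set that maximizes $|\det\tilde E_{D_J}|$. By \eqref{eq:sep}, it is the same for all large $\nu$. For $j\in D_J$, let $g^j\in\mathcal L$ be the vector that agrees with $e_j$ on $D_J$. By Cramer's rule,
\[
g^j_i=\pm\det\tilde E_{(D_J\setminus\{j\})\cup\{i\}}\big/\det\tilde E_{D_J}\qquad(i\notin D_J).
\]
By \eqref{eq:sep}, each $g^j/\nm{g^j}$ converges to a signed coordinate vector, whose index is $j$ or lies outside $D_J$. The maximality of $D_J$ gives
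\begin{equation}\label{eq:tame}
g^j\to e_j\qquad(j\in D_J\setminus J).
\end{equation}
Taking $J=\emptyset$, we see that every limit of unit vectors of $\mathcal L$ is supported in $D_\emptyset$.

Let $\mathcal M$ consist of the needles and the $k$ singletons $\{j\}$ with $j\notin D_\emptyset$. We claim that each $J\in\mathcal M$ has an index $p_J\in D_\emptyset\setminus D_J$ and a sign $\chi_J$ such that
\begin{equation}\label{eq:wild}
g^j/\nm{g^j}\to\chi_Je_{p_J}\qquad(j\in J).
\end{equation}
For a singleton $\{j\}$, the index of the limit lies in $D_\emptyset$, so it is not $j$, and the claim follows.

For a needle $J$ it suffices to show that the limits agree, since $|J|\ge2$ then excludes an index in $D_J$. The map $\Pi\rho=\rho-\sum_{i\in D_J\setminus J}\rho_ig^i$ on $\mathcal L$ is bounded, by \eqref{eq:tame}. It preserves the coordinates in $J$ and annihilates those in $D_J\setminus J$. Therefore $\Pi\tilde Ed_j=\alpha_jg^j$ with $\alpha_j>0$, and
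\[
\nm{\alpha_ig^i-\alpha_jg^j}\le\nm\Pi\,\nm{\tilde E}\,\theta_J\to0\qquad(i,j\in J).
\]
On the other hand, $\alpha_jg^j=\tilde Ex$ for some $x$ with $\tilde E_Jx=\tilde E_Jd_j$. The projection of $x$ onto $\row(E_J)$ is $d_j$, so $\nm x\ge1$ and $\nm{\alpha_jg^j}\ge\sigma_{\min}(\tilde E)$. The normalized vectors thus have the same limit, which proves \eqref{eq:wild}.

We record two consequences. First, $J$ is the set of $j\in D_J$ with $\nm{g^j}\to\infty$, so $D_J$ determines $J$. Second, let $\rho\in\mathcal L\setminus\{0\}$ be nonnegative on $J$, and suppose that $\rho/\nm\rho\to\bar\rho$. Then
\begin{equation}\label{eq:key}
\supp\bar\rho\subset D_J\cup\{p_J\},\qquad\chi_J\bar\rho_{p_J}\ge0.
\end{equation}
To see this, take $\nm\rho=1$ and expand $\rho=\sum_{j\in D_J}\rho_jg^j$. By \eqref{eq:tame}, the terms with $j\notin J$ are bounded and tend to zero outside $D_J$. By \eqref{eq:wild}, the other terms sum to $\beta(\chi_Je_{p_J}+o(1))$, where $\beta=\sum_{j\in J}\rho_j\nm{g^j}\ge0$. Hence $\beta$ is bounded and \eqref{eq:key} follows.

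\medskip\noindent\textbf{Step 3: ordering the needles.}
For each $\nu$ choose a generic $w\in[1,2]^m$, and put
\[
\lambda^J=\sum_{j\in D_J}w_jg^j-w\qquad(J\in\mathcal M).
\]
The zero set of $\lambda^J$ is exactly $D_J$. So $\lambda^J-\lambda^K$ is a nonzero vector of $\mathcal L$ when $J\ne K$. With $\mu_J=\nm{\lambda^J}$, relations \eqref{eq:tame} and \eqref{eq:wild} give
\begin{equation}\label{eq:lambda}
\lambda^J=\mu_J\bigl(\chi_Je_{p_J}+o(1)\bigr).
\end{equation}
We may assume that all entries of all $\lambda^J$ have constant signs, and that all normalized differences $(\lambda^J-\lambda^K)/\nm{\lambda^J-\lambda^K}$ converge. Fix $\eta\in\{+1,-1\}$ and define
\[
\delta_J=\eta\chi_J,\qquad
X_J^\eta=\{p_J\}\cup\{i:\delta_J\lambda_i^J<0\},\qquad
\psi_J=\chi_J\lambda^J_{p_J}+\delta_J\sum_{i\ne p_J}|\lambda^J_i|.
\]
Then $X_J^\eta\cap D_J=\emptyset$, and $\psi_J=(1+o(1))\mu_J$ is positive. We claim that for distinct $J,K\in\mathcal M$ and large $\nu$,
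\begin{equation}\label{eq:order}
X_J^\eta\cap D_K=\emptyset\quad\Longrightarrow\quad\delta_J/\psi_J<\delta_K/\psi_K.
\end{equation}

Assume that $X_J^\eta\cap D_K=\emptyset$, and put $\rho=\delta_J(\lambda^J-\lambda^K)$. For $i\in D_K$ we have $\rho_i=\delta_J\lambda_i^J\ge0$. So \eqref{eq:key} holds with $K$ in place of $J$. There are three cases.
\begin{itemize}
\item Suppose that $p_J\ne p_K$. Since $p_J\notin D_K$, we have $\bar\rho_{p_J}=0$. By \eqref{eq:lambda}, this forces $\mu_J=o(\mu_K)$ and $\bar\rho=-\delta_J\chi_Ke_{p_K}$. The sign condition in \eqref{eq:key} gives $\delta_J=-1$. Hence $\delta_J/\psi_J<-1/\psi_K\le\delta_K/\psi_K$.
\item Suppose that $p_J=p_K$ and $\chi_J=-\chi_K$. By \eqref{eq:lambda}, again $\bar\rho=-\delta_J\chi_Ke_{p_K}$. Hence $\delta_J=-1$ and $\delta_K=1$, and the conclusion holds.
\item Suppose that $p_J=p_K=p$ and $\chi_J=\chi_K=\chi$, so that $\delta_J=\delta_K=\delta$. Since $\lambda^K$ vanishes on $D_K$,
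\[
\delta(\psi_J-\psi_K)=\chi\rho_p+\sum_{i\ne p}\bigl(|\lambda_i^J|-|\lambda_i^K|\bigr)
\ge\chi\rho_p+\sum_{i\in D_K}|\rho_i|-\sum_{i\notin D_K\cup\{p\}}|\rho_i|.
\]
By \eqref{eq:key}, the right side divided by $\nm\rho$ tends to $\nm{\bar\rho}_1>0$. Dividing by $\psi_J\psi_K$ gives $\delta/\psi_K-\delta/\psi_J>0$.
\end{itemize}
This proves \eqref{eq:order}.

\medskip\noindent\textbf{Step 4: the count.}
Fix a large $\nu$ and an integer $q\ge0$. List the pairs $(X_J^\eta,D_J)$ with $|X_J^\eta|\le q$ in nondecreasing order of $\delta_J/\psi_J$, and place the pair $(\emptyset,D_\emptyset)$ first. By \eqref{eq:order}, and because $p_J\in X_J^\eta\cap D_\emptyset$, this list satisfies the hypotheses of Theorem~\ref{thm:skew}. Thus
\[
\#\{J\in\mathcal M:|X_J^\eta|\le q\}\le\binom{r+q}{r}-1.
\]
Of the $k$ indices outside $D_J$, the index $p_J$ belongs to both $X_J^{+1}$ and $X_J^{-1}$, and every other one belongs to exactly one of them. So $|X_J^{+1}|+|X_J^{-1}|=k+1$. Each $J\in\mathcal M$ therefore has $|X_J^{+1}|\le\lceil k/2\rceil$ or $|X_J^{-1}|\le\lfloor k/2\rfloor$. Adding the two counts and removing the $k$ singletons gives \eqref{eq:small}.
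\end{proof}

\subsection{The upper bound}
\begin{thm}\label{thm:upper}
For $1\le k<m$ and $\sigma>0$ there is a constant $C(m,\sigma)$ with the following property. Every matrix $A$ with $m$ unit rows whose $(m-k)$-th largest singular value is at least $\sigma$ has an augmentation $Y$ with
\[
|Y|\le N(m,k),\qquad H(A,Y)\le C(m,\sigma).
\]
In particular, every nearly singular family with $\dim\widehat K=k$ has a robust augmentation of size at most $N(m,k)$.
\end{thm}
\begin{proof}
Put $r=m-k$. By Lemma~\ref{lem:suff}, it suffices to find $\theta\in(0,1]$ such that every such matrix has at most $N(m,k)$ independent sets $J$ with $|J|\ge2$ and $\theta_J<\theta$. If there is no such $\theta$, then some sequence of these matrices has more than $N(m,k)$ needles. Replacing $A$ by $(AA^\top)^{1/2}$, we may take the matrices to be $m\times m$. We may also assume that $A\to\bar A$, where $\bar A$ has rank at least $r$, and that $V_J\to\bar V_J$ and $d_j\to\bar d_J$ for each needle $J$.

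Fix a generic $\Omega\in\R^{m\times r}$. Then $\bar A\Omega$ has rank $r$ and no zero row, and $\Omega^\top$ is injective on $\bar V_J$ for each needle with $|J|\le r$. Put $E=A\Omega$, and let $Q_J$ be the orthogonal projector onto $V_J$. For large $\nu$ such a set $J$ is independent for $E$, and the unit vectors that define its aperture are the normalizations of $(Q_J\Omega)^+d_j$. Since $Q_J\Omega$ keeps rank $|J|$ in the limit, these vectors have a common nonzero limit. So $J$ is a needle of $E$.

By Lemma~\ref{lem:small}, there are at most $\sum_{s=2}^r\Phi(s,k-1)$ needles of size at most $r$. By Lemma~\ref{lem:large}, there are at most $\sum_{s=r+1}^m\Phi(s,m-s)$ larger ones. The total is $N(m,k)$, a contradiction.

For a nearly singular family, the $r$-th singular value of $A(\epsilon)$ is continuous and positive on $[0,\bar\epsilon]$. It is therefore bounded below, which gives the last statement.
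\end{proof}

\subsection{An extremal family}
Fix $1\le k<m$ and put $k_c=\min\{k,m-c\}$. Define $m\times m$ matrices by
\begin{equation}\label{eq:extremal}
B_{ic}=(-1)^{i-c}\binom{k_c}{i-c},\qquad A(\epsilon)_{ic}=\epsilon^{\,c-\max\{1,\,i-k\}}B_{ic}\qquad(0\le i-c\le k_c),
\end{equation}
with all other entries zero. Column $c$ of $B$ is the finite difference stencil of order $k_c$ that starts at position $c$. For $k=1$, $A(\epsilon)$ is the matrix of \eqref{eq:chain}.

The entries of $A(\epsilon)$ are polynomials in $\epsilon$, and the matrix is lower triangular and invertible for $\epsilon>0$. Let $A_0(\epsilon)$ consist of its last $m-k$ rows. The first $m-k$ columns of this block form a triangular matrix with diagonal entries $\pm1$, so it has rank $m-k$ for all $\epsilon$. At $\epsilon=0$ the first $k+1$ rows are nonzero multiples of $e_1^\top$. Thus the family is nearly singular with $\dim\widehat K=k$. As before, we normalize its rows.

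\begin{thm}\label{thm:lower}
For the family \eqref{eq:extremal} there is $c_0>0$ such that the following holds for all small $\epsilon>0$. If $|Y|<N(m,k)$, then $H(A(\epsilon),Y)\ge c_0/\epsilon$. Moreover, for every $b$ there is a starting point from which \eqref{eq:kacz}, applied to the augmented system in any order, needs at least $c_0^2/(4\epsilon^2)$ steps to halve the distance to $P_b$.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:nec} and~\ref{lem:rate}(ii), it suffices to find $N(m,k)$ sets $J$ with $|J|\ge2$ and $\theta_J=O(\epsilon)$.

For $1\le t\le m$, the first $t$ columns of $B$ are linearly independent, are supported in $[t+k_t]$, and annihilate all polynomials of degree less than $k_t$. Counting dimensions gives the following fact.
\begin{itemize}
\item[($*$)] A vector $y$ is orthogonal to the first $t$ columns of $B$ if and only if it agrees on $[t+k_t]$ with a polynomial of degree less than $k_t$.
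\end{itemize}

Fix $2\le s\le m$ and put $d=\min\{k-1,m-s\}=k_{s-1}-1$. Consider the sets $J=\{j_1<\dots<j_s\}\subset[s+d]$ in which consecutive elements have opposite parity. Equivalently, $(j_l-l)_l$ is a nondecreasing sequence in $\{0,\dots,d\}$ whose terms are all even or all odd. There are exactly $\Phi(s,d)$ such sets, and $N(m,k)$ in total over all $s$.

For such a set $J$, let $y_i=\prod_{l\in[s+d]\setminus J}(i-l)$ for $i\in[s+d]$, and $y_i=0$ otherwise. The support of $y$ is $J$. Its nonzero entries have the same sign, because an even number of roots lies between consecutive elements of $J$. By ($*$), $y$ is orthogonal to the first $s-1$ columns of $B$.

Let $F$ consist of the first $s$ columns of $B_J$. A vector supported in $J$ has at least $k_s$ zeros in $[s+k_s]\supset J$. By ($*$) with $t=s$, it must vanish if it is orthogonal to the first $s$ columns of $B$. Hence $F$ is invertible. The last row of $F^{-1}$ is a nonzero multiple of $(y_j)_{j\in J}$, so its entries are nonzero and have one sign.

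Up to a positive scaling of the rows, $A_J(\epsilon)$ equals
\[
B_J\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^m)=F\Delta\,[\,I\ \ R\,],\qquad\Delta=\operatorname{diag}(\epsilon,\dots,\epsilon^s),\quad R=O(\epsilon).
\]
Its pseudoinverse is $[\,I\ \ R\,]^+\Delta^{-1}F^{-1}$, whose $l$-th column is $\epsilon^{-s}\bigl((F^{-1})_{sl}\,e_s+O(\epsilon)\bigr)$. So $d_j=\pm e_s+O(\epsilon)$ for all $j\in J$, with a common sign, and $\theta_J=O(\epsilon)$.
\end{proof}

\begin{rem}
In Theorem~\ref{thm:lower} the added inequalities may depend on $\epsilon$ and $b$, but they are fixed before the starting point is chosen. The theorem does not restrict methods that generate inequalities from the iterates, such as those of \cite{ym,chubanov}.
\end{rem}

\section{An Explicit Kernel Augmentation}\label{sec:explicit}
The constant in Theorem~\ref{thm:upper} comes from a compactness argument. At the price of a factor of about $(k+1)/2$ in size, we now obtain an explicit constant.

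Let $A$ have full row rank, let $A_0$ consist of $m-k$ of its rows, and put $\sigma=\sigma_{\min}(A_0)\le1$. Equip $\widehat K=\ker(A_0A^\top)$ with the Euclidean norm $z\mapsto\nm{A^\top z}$. Let $\Sigma\subset\widehat K$ be a regular simplex circumscribed about the unit ball of this norm, so that $\nm{A^\top z}\le k$ on $\Sigma$. Define
\[
T=\{z\in\Sigma:z\ge-\one/\sigma\},\qquad\tau=(2k+1)/\sigma,\qquad\pi(z)=(z-\tau\one)_+.
\]
A \emph{node} is a vertex of the polytope $T$, or a point where an edge of $T$ crosses one of the hyperplanes $z_i=\tau$. Let $Y$ consist of the vectors $\pi(z)/\nm{A^\top\pi(z)}$ for all nodes $z$ with $\pi(z)\ne0$. For fixed $k$, this set can be computed with a polynomial number of arithmetic operations.

We need the following geometric lemma. It is a variant of the classical comparison between caps and Macbeath regions \cite{elr}.

\begin{lem}\label{lem:helly}
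Let $T$ be a polytope of dimension $k\ge1$, and let $h_1,\dots,h_m$ be affine functions that are nonnegative on $T$. Every $z\in T$ is a convex combination of points $z^l$ on edges of $T$ such that $h_i(z^l)\le(k+1)h_i(z)$ for all $i$ and $l$.
\end{lem}
\begin{proof}
The affine functions $\ell$ on $T$ with $\ell(z)=1$ form an affine space of dimension $k$. For each $i$ with $h_i(z)>0$, consider the convex subset of those $\ell$ that satisfy $(k+1)\ell\ge h_i/h_i(z)$ on $T$. Any $k+1$ or fewer of these subsets contain the average of the corresponding functions $h_i/h_i(z)$. By Helly's theorem, some $\ell$ lies in all of them.

Write $z$ as a convex combination, with positive weights, of vertices $z^l$ of $T\cap\{\ell=1\}$. These points lie on edges of $T$, and they satisfy the required inequality when $h_i(z)>0$. When $h_i(z)=0$, nonnegativity forces $h_i(z^l)=0$.
\end{proof}

\begin{thm}\label{thm:explicit}
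The augmentation $Y$ defined above satisfies
\[
|Y|\le\Phi(m+1,k)+m\,\Phi(m+1,k-1),\qquad H(A,Y)\le\frac{8km}{\sigma}.
\]
\end{thm}
\begin{proof}
The polytope $T$ has dimension $k$ and at most $m+k+1$ facets. A node that is not a vertex of $T$ is a vertex of a $(k-1)$-dimensional section $T\cap\{z_i=\tau\}$. This section has at most $m+k$ facets, since the constraint $z_i\ge-1/\sigma$ is inactive on it. Theorem~\ref{thm:ubt} gives the bound on $|Y|$.

Let $y\ge0$ with $\nm{A^\top y}=1$. Let $u$ be the vector, supported on the rows of $A_0$, for which $A^\top u$ is the orthogonal projection of $A^\top y$ onto $\row(A_0)$. Then $\nm u\le1/\sigma$, and $z=y-u$ lies in $\widehat K$ and satisfies $\nm{A^\top z}\le1$. Hence $z\in T$. The functions $h_i(z')=z_i'+1/\sigma$ are nonnegative on $T$, and
\begin{equation}\label{eq:slack}
y_i\le h_i(z)\le y_i+2/\sigma.
\end{equation}

Write $z=\sum_l\alpha_lz^l$ as in Lemma~\ref{lem:helly}, and put $\bar y=\sum_l\alpha_l\pi(z^l)$. If $h_i(z)>0$, the lemma gives
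\[
\pi(z^l)_i=\Bigl(h_i(z^l)-\frac{2(k+1)}\sigma\Bigr)_+\le h_i(z^l)\Bigl(1-\frac{2}{\sigma h_i(z)}\Bigr)_+.
\]
If $h_i(z)=0$, then $\pi(z^l)_i=0$. Averaging over $l$ and using \eqref{eq:slack}, we obtain
\[
y_i-\frac{2(k+1)}\sigma\le h_i(z)-\frac{2(k+1)}\sigma\le\bar y_i\le\Bigl(h_i(z)-\frac2\sigma\Bigr)_+\le y_i.
\]
So $y-\bar y\ge0$, and $\cost_Y(y-\bar y)\le\nm{y-\bar y}_1\le2m(k+1)/\sigma$.

The map $\pi$ is affine between consecutive nodes of an edge. Therefore $\bar y$ is a convex combination of vectors $\pi(z')$ with $z'$ a node. Each entry of $\pi(z')-z'$ has modulus at most $\tau$, so
\[
\cost_Y(\pi(z'))\le\nm{A^\top\pi(z')}\le\nm{A^\top z'}+m\tau\le k+m\tau.
\]
Altogether $\cost_Y(y)\le k+m(4k+3)/\sigma\le8km/\sigma$, and Lemma~\ref{lem:cost} finishes the proof.
\end{proof}

\begin{rem}
In a nearly singular family, $\sigma$ stays away from zero. So this augmentation is robust, and Lemma~\ref{lem:rate}(i) gives an explicit rate that is uniform in $\epsilon$. For fixed $k$ and $q=\lceil k/2\rceil$, formulas \eqref{eq:N} and \eqref{eq:small} give $N(m,k)\sim m^q/q!$ when $k$ is odd and $N(m,k)\sim2m^q/q!$ when $k$ is even. In both cases the size bound in Theorem~\ref{thm:explicit} is asymptotic to $\frac{k+1}2N(m,k)$.
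\end{rem}

\section{Conclusion}\label{sec:concl}
A $k$-dimensional approximate kernel costs $k$ extra rows for equations and, in the worst case, exactly $N(m,k)$ for inequalities. The approximate dual kernel still supplies suitable multipliers, once its vectors are thresholded at several scales. We do not know whether the exact size $N(m,k)$ can always be combined with a Hoffman constant that is polynomial in $m$ and $1/\sigma$.

\end{document}
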